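# Second-Order Limits of Variable-Length Feedback Codes on Binary Symmetric Channels With Hidden Long-Memory States

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a discrete memoryless channel with feedback, the least expected time needed to send $k$ nats with error probability $\epsilon$ is $(1-\epsilon)k/C+O(\log k)$. This paper asks what replaces the logarithm when the channel has a hidden state with long memory. We consider binary symmetric channels whose crossover probability, in $(0,1/2)$, is selected by a state process that does not depend on the input. For every such process, we reduce the coding problem to optimal stopping. Suppose that the states are stationary and the information density has variance of order $t^{2H}$, $1/2<H<1$, with matching higher moments. Then, for suitably small $\epsilon$, the correction is a loss, made of a predictive-information term and a term of order $k^{2H-1}$. For states driven smoothly and monotonically by fractional Gaussian noise, and for fixed $\epsilon$, the correction is instead a gain, of the larger order $k^{2-1/H}$. We identify both constants and, in the Gaussian model, the polynomial decay rate of $\epsilon$ at which the sign changes.

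## I. Introduction

Feedback leaves the capacity $C$ of a discrete memoryless channel (DMC) unchanged, but with variable-length codes (VLCs) it changes how fast capacity is approached. Burnashev [1] found the error exponent of these codes. Polyanskiy, Poor and Verdú [2] showed that the least expected time needed to send one of $M=e^k$ messages with a fixed error probability $\epsilon$ is

$$T^*(M,\epsilon)=(1-\epsilon)\frac kC+O(\log k). \tag{1}$$

The square-root term of fixed-length coding is absent, because the decoder stops when enough information has arrived and the fluctuations average out. The factor $1-\epsilon$ is obtained by abandoning the message at time zero with probability about $\epsilon$.

Heidari, Anastasopoulos and Pradhan [3] studied VLCs on channels whose state is hidden and need not be Markov. Their capacity bound is a supremum, over stopping times $T$, of the information gathered up to $T$ divided by $\mathbb E[T]$. On a DMC with optimal inputs, Wald's identity makes the choice of $T$ immaterial. When the state has memory, $T$ is correlated with the quality of the channel both before and after it. This leads to the question of whether that correlation helps or hurts, and by how much.

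We answer this question for binary symmetric channels with hidden, input-independent states. Write $n=\lfloor k/C\rfloor$. There are two main results.

First, let the states be stationary, and let the information density have variance about $vt^{2H}$, $1/2<H<1$, with matching higher moments. For suitably small $\epsilon$,

$$T^*(M,\epsilon)-\frac kC\approx\frac{I_n}{C}+\frac{Hv}{C^2}\,n^{2H-1},$$

where $I_n$ is the mutual information between $n$ noise symbols and their past. The last term is the slope of the variance divided by $2C^2$. Thus variable-length coding differentiates the variance, which explains why only a constant remains of it on a DMC.

Second, for states driven by fractional Gaussian noise as in Definition 4, and for fixed $\epsilon$,

$$T^*(M,\epsilon)-(1-\epsilon)\frac kC\sim-c(\epsilon)\,n^{2-1/H},\qquad c(\epsilon)>0.$$

The exponent has a simple origin. Watching the noise for a time $t$ moves the forecast of the decoding time by about $n^{2H-1}t^{1-H}$. The transmitter should therefore wait before choosing which transmissions to abandon, and this benefit balances the cost $t$ of waiting at $t\asymp n^{2-1/H}$. Abandoning at time zero is polynomially suboptimal.

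Among related works, the logarithmic term in (1) was sharpened by Yavas and Tan [4] and, from the converse side, by Yavas [5]. Both treat memoryless channels. Como, Yüksel and Tatikonda [6] found the error exponent for observed Markov states. Tomamichel and Tan [7] obtained second-order terms of order $n^\beta$, $1/2\le\beta<1$, for fixed-length codes with known states. Passage times for Markov erasure channels appear in [8], and a second-order gain from discarding unfavourable realizations appears in source coding in [9]. To our knowledge, neither expansion above was known, even with observed states.

Several tools are borrowed. The threshold decoder is that of [2], and the interruption signal resembles those in [10]. Identity (9) is a Palm–Khinchin relation [11] adapted to non-monotone paths, and Lemma 2 is the dyadic argument behind Young's integral [12]. Lemma 3 is a reduction principle in the spirit of Taqqu [13]. The limiting process is the fundamental martingale of fractional Brownian motion [14], which was used for sequential estimation in [15].

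## II. Problem Formulation and Definitions

Logarithms are natural. The letter $K$ denotes constants that do not depend on $M$ or on time indices and may change from line to line.

The channel is $Y_t=X_t\oplus Z_t$ on $\{0,1\}$. The states $S_t$ take values in a finite set. Given the states, the $Z_t$ are independent and equal $1$ with probability $p_{S_t}$, where

$$0<p_-\le p_s\le p_+<\tfrac12\quad\text{for all } s.$$

The process $(S_t,Z_t)$ is independent of the message and is not affected by the inputs. Both terminals know its law, and neither observes the states.

**Definition 1** ([3]). An $(M,N)$-VLC consists of a message $W$ uniform on $[1:M]$, deterministic encoders $X_t=e_t(W,Y^{t-1})$, a stopping time $T\le N$ of the outputs, and a decision $\hat W=d_T(Y^T)$. We write $T^*(M,\epsilon)$ for the infimum of $\mathbb E[T]$ over all $N$ and all $(M,N)$-VLCs with $\mathbb P\{\hat W\ne W\}\le\epsilon$, and we put $k=\log M$.

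Our codes have $N=O(k)$, so they meet the polynomial restriction on $N$ imposed in [3].

The information density and its passage times are

$$\imath_t=\log\big(2^tP(Z^t)\big),\qquad \tau_x=\min\{t\ge0:\imath_t\ge x\}.$$

Given any other noise symbols, $Z_t$ equals $1$ with a probability in $[p_-,p_+]$. Hence the increments of $\imath_t$ are bounded and have conditional mean at least $\log2-h_b(p_+)>0$, where $h_b$ is the binary entropy. By Azuma's inequality, there is a constant $K_0$ such that

$$\mathbb P\{\tau_x>t\}\le\mathbb P\{\imath_t<x\}\le e^{-t/K_0}\qquad(t\ge K_0x). \tag{2}$$

A *randomized* stopping time may also use an independent uniform variable revealed at time zero.

**Definition 2.** Let $J(x,\epsilon)$ be the infimum of $\mathbb E[\sigma\wedge\tau_x]$ over randomized stopping times $\sigma\in\{0,1,\dots,\infty\}$ of $Z$ with $\mathbb P\{\sigma<\tau_x\}\le\epsilon$.

For stationary states, extended to negative times, put

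$$A_t=\sum_{u=1}^t\log\big(2P(Z_u|Z_{-\infty}^{u-1})\big),\quad C=\mathbb E[A_1],\quad \Delta_t=A_t-Ct,\quad \Lambda_t=A_t-\imath_t.$$

Thus $C>0$ is $\log 2$ minus the entropy rate of the noise. The process $A_t$ has bounded stationary increments and also obeys (2). We may assume $K_0\ge1/C$.

The predictive information is $I_t=\mathbb E[\Lambda_t]=I(Z_{-\infty}^0;Z_1^t)$. By stationarity it is nondecreasing and concave in $t$, with $I_0=0$. The process $e^{-\Lambda_t}$ is a mean-one martingale for the filtration generated by $Z_{-\infty}^t$. Hence $\Lambda_t$ is a submartingale and

$$\mathbb P\{\inf_t\Lambda_t<-x\}\le e^{-x}. \tag{3}$$

**Definition 3.** Let $1/2<H<1$ and $v\ge0$. Stationary states are *$(H,v)$-regular* if $\mathrm{Var}(A_t)/t^{2H}\to v$ and, for every $q<\infty$,

$$\|A_t-Ct\|_q+\|\imath_t-Ct\|_q\le K_qt^H.$$

**Definition 4.** Let $B$ be a standard two-sided fractional Brownian motion with Hurst index $H\in(1/2,1)$, and let $G_t=B_t-B_{t-1}$. The states are *fractional* if, given $B$, they are independent with laws $P(\cdot|G_t)$, and the function $p(g)=\sum_sP(s|g)p_s$ is nondecreasing and nonconstant, with a bounded continuous derivative.

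An example is a two-state channel that is in its bad state when $G_t$ plus an independent standard normal variable exceeds a threshold. For fractional states, define

$$\lambda_u=\log\frac{\mathbb P\{Z_u=0\mid Z_j,\ j\ne u\}}{\mathbb P\{Z_u=1\mid Z_j,\ j\ne u\}},\qquad \kappa=\mathbb E[p'(G_0)\lambda_0].$$

Since $p_+<1/2$, we have $\lambda_0>0$ and hence $\kappa>0$.

## III. Main Results

We begin with a reduction that needs no stationarity. It is proved in Appendix A.

**Theorem 1.** For every channel as in Section II, if $k\ge3$, $\log k\le\gamma\le k$ and $\epsilon\ge3e^{-\gamma}$, then

$$J(k-\gamma,\epsilon+e^{-\gamma})\le T^*(M,\epsilon)\le J(k+\gamma,\epsilon-3e^{-\gamma})+K\gamma .$$

### A. The Loss at Small Error Probability

From now on, $n=\lfloor k/C\rfloor$ and $M\to\infty$.

**Theorem 2.** Let the states be $(H,v)$-regular. If $\epsilon=o(k^{2H-2})$ and $\log(1/\epsilon)=o(k^{2H-1})$, then

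$$T^*(M,\epsilon)=\frac kC+(1+o(1))\frac{I_n}{C}+\Big(\frac{Hv}{C^2}+o(1)\Big)n^{2H-1}. \tag{4}$$

### B. The Gain at Fixed Error Probability

Let $\mathcal M_t$, $t\ge0$, be a continuous centered Gaussian martingale with variance $t^{2-2H}$. Define

$$\Psi_H(\epsilon)=\sup\big\{\mathbb E[\mathcal M_\sigma-\sigma;\ \sigma<\infty]:\ \mathbb P\{\sigma<\infty\}=\epsilon\big\},$$

where $\sigma\in[0,\infty]$ ranges over randomized stopping times of $\mathcal M$.

This function is bounded, since $\mathbb E\sup_t(\mathcal M_t-t)<\infty$. It is nonnegative and concave on $[0,1]$, since one may stop at time zero and may mix rules. It is positive on $(0,1)$: stopping at a small fixed time $t$ when $\mathcal M_t$ exceeds its upper $\epsilon$-quantile earns $c\,t^{1-H}-\epsilon t$ for some $c>0$.

**Theorem 3.** Fractional states are $(H,\kappa^2)$-regular, and $I_t=O(t^\delta)$ for every $\delta>0$. For these states and every fixed $\epsilon\in(0,1)$,

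$$T^*(M,\epsilon)=(1-\epsilon)\frac kC-\big(\Psi_H(\epsilon)+o(1)\big)\,b, \tag{5}$$

where

$$b=\Big(\frac{\alpha_H\kappa}{C}\Big)^{1/H}n^{2-1/H},\qquad \alpha_H^2=\frac{H\,\Gamma(3/2-H)}{2\,\Gamma(H+1/2)\,\Gamma(3-2H)}.$$

**Corollary 1.** Let the states be fractional, let $\epsilon=k^{-a}$ with $a>0$ fixed, and put $a_*=(2H-1)(1-H)/H$. Then

$$T^*(M,\epsilon)-(1-\epsilon)\frac kC=\begin{cases}-k^{\,2-1/H-a+o(1)},&a<a_*,\\[2pt] \big(H\kappa^2/C^2+o(1)\big)\,n^{2H-1},&a>a_*.\end{cases}$$

For $H=3/4$, the gain at fixed $\epsilon$ has order $k^{2/3}$, the loss has order $k^{1/2}$, and the sign changes at $a_*=1/6$.

## IV. Proof of Theorem 2

The main task is to evaluate the mean of $\tau=\tau_k$.

**Proposition 1.** For $(H,v)$-regular states, $\mathbb E[\tau]$ equals the right side of (4).

Put $N=\lceil4K_0k\rceil$, so that $n\le N/4$. Fix $h\in(1/2,H)$ so close to $H$ that $(H-h)/(1-h)<H-1/2$, and let $w=N^{(H-h)/(1-h)}$. Then

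$$w^{1-h}=N^{H-h},\qquad w^2=o(n^{2H-1}).$$

The symbol $\Xi$ denotes a nonnegative random variable, changing from line to line, each of whose moments is bounded uniformly in $k$ and in time indices. By (2), the passage times below exceed $N/2$ with exponentially small probability and have exponential tails. The contribution of that event can be absorbed into $\Xi$, so we argue on its complement.

**Lemma 1.** For fixed $\eta>0$, simultaneously for all $0\le s,t\le N$,

$$|\Delta_t-\Delta_s|\le\Xi\,|t-s|^hw^{1-h}\le\eta|t-s|+\Xi w. \tag{6}$$

*Proof.* Let $m_j$ be the largest absolute increment of $\Delta$ over a dyadic interval of length $2^j$ in $[0,N]$. By stationarity and regularity, $\|m_j\|_q\le K2^{jH}(N/2^j)^{1/q}$.

An interval of length $\ell$ is a union of dyadic intervals of lengths at most $\ell$, with at most two of each length. Its increment is therefore at most $2\ell^h\sum_jm_j2^{-jh}$. When $1/q<H-h$, this sum has $L^q$ norm at most $KN^{H-h}$, which proves the first inequality. The second is the weighted arithmetic–geometric mean inequality. ∎

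**Lemma 2.** Let $\rho_s$ be square integrable and jointly stationary with $Z$, and let $r$ be a power of two. Then

$$\Big|\mathbb E[\Delta_1\rho_0]-\frac1r\mathbb E[\Delta_r\rho_0]\Big|\le K\sum_{\ell=1,2,4,\dots,r/2}\ell^{H-1}\|\rho_\ell-\rho_0\|_2. \tag{7}$$

*Proof.* Stationarity gives $\mathbb E[\Delta_\ell\rho_0]=\mathbb E[(\Delta_{2\ell}-\Delta_\ell)\rho_\ell]$. Hence

$$\frac{\mathbb E[\Delta_\ell\rho_0]}{\ell}-\frac{\mathbb E[\Delta_{2\ell}\rho_0]}{2\ell}=\frac{\mathbb E[(\Delta_{2\ell}-\Delta_\ell)(\rho_\ell-\rho_0)]}{2\ell}.$$

Apply the Cauchy–Schwarz inequality and sum over $\ell$. ∎

*Proof of Proposition 1.* Let $\theta_s=\min\{t\ge0:A_{s+t}-A_s\ge k\}$ and $\theta=\theta_0$. Overshoots are bounded, so the stationary sequence

$$\rho_s:=C(\theta_s-n)+\Delta_{s+n}-\Delta_s\quad\text{satisfies}\quad\rho_s=\Delta_{s+n}-\Delta_{s+\theta_s}+O(1). \tag{8}$$

**Step 1: a replacement for Wald's identity.** Since $A_t-A_1$ has the law of $A_{t-1}$, the following expectation telescopes:

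$$\mathbb E\sum_{t=1}^N\big[A_t\wedge k-(A_t-A_1)\wedge k\big]=\mathbb E[A_N\wedge k]=k+o(1).$$

The summands are bounded. By (6) with $s=\theta$ and $\eta=C/2$, they equal $A_1$ for $t<\theta-\Xi w$ and vanish for $t>\theta+\Xi w$. Thus

$$\mathbb E[A_1\theta]=k+O(w). \tag{9}$$

Substituting $A_1=C+\Delta_1$ and the definition of $\rho_0$ gives

$$\mathbb E[\theta]=\frac kC+\frac{\mathbb E[\Delta_1\Delta_n]-\mathbb E[\Delta_1\rho_0]}{C^2}+O(w). \tag{10}$$

**Step 2: the main covariance.** Fix a small $\eta>0$. Let $r$ be the power of two in $(\eta n/2,\eta n]$, and put $x=r/n$. Apply Lemma 2 to the sequence $\Delta_{s+n}-\Delta_s$, whose increments over a lag $\ell$ have norm $O(\ell^H)$. This gives

$$\mathbb E[\Delta_1\Delta_n]=\frac{\mathrm{Var}(A_n)+\mathrm{Var}(A_r)-\mathrm{Var}(A_{n-r})}{2r}+O(r^{2H-1}).$$

The fraction equals $n^{2H-1}\big[v\,\frac{1+x^{2H}-(1-x)^{2H}}{2x}+o(1)\big]$. Letting $k\to\infty$ and then $\eta\to0$ yields $\mathbb E[\Delta_1\Delta_n]=(Hv+o(1))n^{2H-1}$.

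**Step 3: the remainder.** For $1\le\ell\le n$, the values of $A$ at the times $\ell+\theta_\ell$ and $\theta$ differ by $O(\ell)$. By (6), these times differ by at most $K\ell+\Xi w$. Using (6) again in (8),

$$\|\rho_\ell-\rho_0\|_2\le K(\ell^hw^{1-h}+w).$$

Since $H+h>1$, the right side of (7) is at most $K\eta^{H+h-1}n^{2H-1}+Kw$.

Next, $C(\theta-n)=-\Delta_\theta+O(1)$, so $|\theta-n|\le\Xi n^H$. By (6) and (8), $\|\rho_0\|_2\le Kn^{Hh+H-h}=o(n^H)$. For fixed $\eta$ this gives

$$|\mathbb E[\Delta_r\rho_0]|/r\le Kr^{H-1}\|\rho_0\|_2=o(n^{2H-1}).$$

As $\eta$ is arbitrary, $\mathbb E[\Delta_1\rho_0]=o(n^{2H-1})$. So (10) becomes

$$\mathbb E[\theta]=k/C+(Hv/C^2+o(1))\,n^{2H-1}. \tag{11}$$

**Step 4: the cost of not knowing the past.** We have $A_\tau-A_\theta=\Lambda_\tau+O(1)$. For $\eta\le C/2$, (6) therefore implies

$$|C(\tau-\theta)-\Lambda_\tau|\le(2\eta/C)|\Lambda_\tau|+\Xi w. \tag{12}$$

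By (3), $\mathbb E|\Lambda_\tau|\le\mathbb E[\Lambda_\tau]+2$.

Regularity gives $\|\max_{t\le N}|\imath_t-Ct|\|_q\le KN^{H+1/q}$ for every $q$. Hence $\mathbb P\{|\tau-n|>\eta n\}$ decays faster than any power of $n$. Clipping $\tau$ to the integers in $[(1-\eta)n,(1+\eta)n]$ thus changes $\mathbb E[\Lambda_\tau]$ by $o(1)$. Optional stopping for the submartingale $\Lambda$ and the concavity of $I_t$ give

$$(1-\eta)I_n-o(1)\le\mathbb E[\Lambda_\tau]\le(1+\eta)I_n+o(1).$$

Take expectations in (12), and let $k\to\infty$ and then $\eta\to0$. We obtain $\mathbb E[\tau-\theta]=(1+o(1))I_n/C+o(n^{2H-1})$. Together with (11), this proves the proposition. ∎

To finish the proof of Theorem 2, apply Theorem 1 with $\gamma=\log(3k/\epsilon)=o(k^{2H-1})$. Taking $\sigma=\infty$ bounds $T^*$ above by $\mathbb E[\tau_{k+\gamma}]+K\gamma$. In the other direction, (2) gives

$$T^*(M,\epsilon)\ge J(k-\gamma,2\epsilon)\ge\mathbb E[\tau_{k-\gamma}]-K\epsilon k-o(1).$$

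Here $\epsilon k=o(k^{2H-1})$, and $I_{n+O(\gamma)}=(1+o(1))I_n$ by concavity. Proposition 1 now gives (4). ∎

## V. Proof of Theorem 3

We show that the forecast of $\tau$ is asymptotically a multiple of $\mathcal M$. Only the law of the noise matters, so we take $Z_t=\mathbb 1\{U_t\le p(G_t)\}$, with i.i.d. uniform $U_t$ independent of $B$. Let $\mathcal F_t$ be generated by $(B_s)_{0\le s\le t}$ and $(U_j)_{1\le j\le t}$.

By the Molchan–Golosov representation [16, Sec. 5.1.3], there is a Brownian motion $\omega$ with the same filtration as $(B_s)_{s\ge0}$ such that

$$B_u=\int_0^u\Phi(u,s)\,d\omega_s,\qquad\Phi(u,s)=c_Hs^{1/2-H}\int_s^u(y-s)^{H-3/2}y^{H-1/2}\,dy. \tag{13}$$

Here $c_H=(2H-1)\sqrt{2-2H}\,\alpha_H$, and $\Phi(u,s)=0$ for $s\ge u$. We realize $\mathcal M$ as

$$\mathcal M_t=\sqrt{2-2H}\int_0^ts^{1/2-H}d\omega_s .$$

It also generates this filtration. For every $c>0$,

$$(c^{-H}B_{ct},\ c^{H-1}\mathcal M_{ct})_{t\ge0}\ \text{ has the law of }\ (B_t,\mathcal M_t)_{t\ge0}. \tag{14}$$

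For a function $F$ of the noise, let $\nabla_uF$ be its value with $Z_u$ set to $1$ minus its value with $Z_u$ set to $0$. The next two lemmas are proved in Appendices B and C.

**Lemma 3.** For each $n$, let $F$ be a function of $Z_1^N$, where $n\le N\le Kn$. Suppose that $\max_u\|\nabla_uF\|_q\le K_q$ for every $q<\infty$.

(a) For all integers $t\ge0$, $\ \|\mathbb E[F|\mathcal F_t]-\mathbb E F\|_q\le K_q'\,n^{2H-1}t^{1-H}$.

(b) Let $\zeta_u$ be the shifts of a bounded function $\zeta_0$ of $Z$. Suppose that, for each $\eta>0$, $\|\nabla_uF-\zeta_u\mathbb 1\{u\le n\}\|_2\to0$ uniformly over $\eta n\le u\le N$ with $|u-n|\ge\eta n$. Put $\beta=\mathbb E[p'(G_0)\zeta_0]$. Then, uniformly over integers $1\le t\le N$,

$$\Big\|\mathbb E[F|\mathcal F_t]-\mathbb EF-\beta\int_0^t\Phi(n,s)\,d\omega_s\Big\|_2=o(n^{2H-1}t^{1-H}).$$

**Lemma 4.** For all $q<\infty$ and $\delta>0$, $\ \|\Lambda_t\|_q=O(t^\delta)$.

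For $u\le t$, define $\lambda_u^t$ like $\lambda_u$, but conditioning only on $Z_j$ with $1\le j\le t$ and $j\ne u$. These variables are bounded, and $\nabla_u\imath_t=-\lambda_u^t$. Apply stationarity, martingale convergence and Doob's inequality to the underlying conditional probabilities. Since the log-odds is Lipschitz on $[p_-,p_+]$, this gives

$$\Big\|\sup_{t\ge u+j}|\lambda_u^t-\lambda_u|\Big\|_2\to0\qquad\text{as }\min(u,j)\to\infty. \tag{15}$$

Now use Lemma 3 with $t=N=n$, first for $F=\imath_n$ and $\zeta_u=-\lambda_u$, and then for $F=\sum_{u\le n}Z_u$ and $\zeta_u=1$. With $\mu=\mathbb E[p'(G_0)]>0$, we obtain $\|\imath_n-\mathbb E\imath_n\|_q\le K_qn^H$ and

$$\|\imath_n-\mathbb E\imath_n+\kappa B_n\|_2=o(n^H),\qquad\Big\|\sum_{u=1}^n(Z_u-\mathbb EZ_0)-\mu B_n\Big\|_2=o(n^H). \tag{16}$$

Together with Lemma 4, this proves the first sentence of Theorem 3. Proposition 1 then gives

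$$\mathbb E[\tau]=k/C+(H\kappa^2/C^2+o(1))\,n^{2H-1}. \tag{17}$$

Note that $n^{2H-1}=o(b)$ and $b=o(n)$. The next lemma is proved in Appendix D.

**Lemma 5.** Let $L_t=\mathbb E[\tau|\mathcal F_t]-\mathbb E[\tau]$ for $t=0,1,2,\dots$. For all $q<\infty$ and $\eta>0$,

$$\big\|\sup_t(L_t-t)\big\|_q\le K_qb,\qquad\mathbb E\sup_t\big(|L_t-b^H\mathcal M_t|-\eta t\big)^+=o(b).$$

### A. Connection to the Decoding Time

Given a rule $\sigma$ as in Definition 2, redefine it as $\infty$ on $\{\sigma\ge\tau\}$, and let $\epsilon_\sigma=\mathbb P\{\sigma<\infty\}$. Conditioning at time $\sigma$ gives

$$\mathbb E[\sigma\wedge\tau]=(1-\epsilon_\sigma)\,\mathbb E[\tau]-\mathbb E[L_\sigma-\sigma;\ \sigma<\infty]. \tag{18}$$

We call the last expectation the *reward* of $\sigma$. We claim that, whenever $\epsilon'\to\epsilon\in(0,1)$,

$$J(k,\epsilon')=(1-\epsilon')\,\mathbb E[\tau]-b\,\Psi_H(\epsilon)+o(b). \tag{19}$$

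**Lower bound.** If the $U_j$ are counted as randomization, $\sigma$ is a randomized stopping time of $\mathcal M$. By Lemma 5 and (14), its reward is at most

$$\mathbb E[b^H\mathcal M_\sigma-(1-\eta)\sigma;\ \sigma<\infty]+o(b)\le b_\eta\Psi_H(\epsilon_\sigma)+o(b),$$

uniformly in $\sigma$, where $b_\eta=(1-\eta)^{1-1/H}b$. Since $\epsilon_\sigma\le\epsilon'$, concavity and $\Psi_H(1)\ge0$ give $\Psi_H(\epsilon_\sigma)\le\Psi_H(\epsilon')(1-\epsilon_\sigma)/(1-\epsilon')$. So (18) is at least

$$(1-\epsilon_\sigma)\Big(\mathbb E[\tau]-\frac{b_\eta\Psi_H(\epsilon')}{1-\epsilon'}\Big)-o(b).$$

The bracket is positive for large $k$, so we may replace $\epsilon_\sigma$ by $\epsilon'$. The lower bound follows on letting $\eta\to0$ and using the continuity of $\Psi_H$ on $(0,1)$.

**Upper bound.** Fix $\eta>0$, and take a nearly optimal rule for $\Psi_H(\epsilon)$ with randomization $V$. We simplify it in three steps:

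1. Replace its values above a large constant by $\infty$.
2. Round its finite values up to a fine grid $0<t_1<\dots<t_r$.
3. Approximate in probability each event of stopping at $t_j$ by a finite union of boxes in $V$ and finitely many $B_s$, $0<s\le t_j$, and make these events disjoint.

The first two steps change the value arbitrarily little, by dominated convergence. So does the third, because the boxes generate the relevant $\sigma$-algebras and each $\mathcal M_{t_j}$ is integrable. We obtain a rule $\sigma_0$ with value above $\Psi_H(\epsilon)-\eta$ and stopping probability within $\eta$ of $\epsilon$.

Let $\hat\sigma_0$ be this rule applied to

$$\hat B_s=\frac1{\mu b^H}\sum_{1\le u\le bs}(Z_u-\mathbb EZ_0),$$

and put $\sigma=\lceil b\hat\sigma_0\rceil$. This is a randomized stopping time of $Z$. For large $k$, its finite values are smaller than $k/\log2\le\tau$.

By (16), $\hat B_s-b^{-H}B_{bs}\to0$ in probability. The boundaries of the boxes are null sets. Hence, with probability tending to one, $\hat\sigma_0$ agrees with $\sigma_0$ applied to $(b^{-H}B_{bs})_s$. Lemma 5 also gives $\mathbb E|L_{\lceil bt_j\rceil}-b^H\mathcal M_{bt_j}|=o(b)$ for each $j$. By (14), the reward of $\sigma$ is therefore at least $b(\Psi_H(\epsilon)-\eta)-o(b)$.

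Finally, mix $\sigma$ with one of the constant rules $0$ and $\infty$ to make the stopping probability exactly $\epsilon'$. Both constant rules have reward zero, and a weight $O(\eta)$ suffices. Letting $\eta\to0$ in (18) proves (19).

Theorem 1 with $\gamma=\log k$ changes $k$ by $\log k$ and $\epsilon$ by $O(1/k)$. Combining it with (17) and (19) gives (5). ∎

*Proof of Corollary 1.* Use Theorem 1 with $\gamma=(a+1)\log k$. The error levels that appear are $\epsilon'=\epsilon(1+O(1/k))$. By Hölder's inequality and Lemma 5, every admissible rule has reward at most $K_qb\,\epsilon^{1-1/q}$, for every $q$.

Conversely, with probability $2\epsilon'$ use the rule constructed above for error level $1/2$, and otherwise never stop. This rule stops with probability $\epsilon'$ and has reward at least $\epsilon'b\,\Psi_H(1/2)$ for large $k$. Both bounds on the reward have the exponent $2-1/H-a$ as $q\to\infty$. Now use (17) and (18), noting that $2-1/H-a_*=2H-1$. ∎

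## Conclusion

For the binary channels considered here, long memory in a hidden state replaces the logarithm in (1) by a power of $k$. With fractional states, the correction is a loss at small error probability and a larger gain at fixed error probability. The constant of the gain is the value of a stopping problem, for which we do not have a closed form. The arguments do not cover asymmetric channels or input-dependent states, and the expansions do not cover states that violate the moment conditions.

## References

[1] M. V. Burnashev, "Data transmission over a discrete channel with feedback. Random transmission time," *Probl. Inf. Transm.*, 1976.

[2] Y. Polyanskiy, H. V. Poor and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, 2011.

[3] M. Heidari, A. Anastasopoulos and S. S. Pradhan, "Upper bounds on the feedback error exponent of channels with states and memory," arXiv preprint, Feb. 2022.

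[4] R. C. Yavas and V. Y. F. Tan, "Variable-length feedback codes over known and unknown channels with non-vanishing error probabilities," arXiv:2401.16726.

[5] R. C. Yavas, "A tight second-order converse bound for variable-length feedback codes," arXiv:2609.11368.

[6] G. Como, S. Yüksel and S. Tatikonda, "On the error exponent of variable-length block-coding schemes over finite-state Markov channels with feedback," arXiv:0707.2014.

[7] M. Tomamichel and V. Y. F. Tan, "Second-order coding rates for channels with state," arXiv:1305.6789.

[8] S. Kumar, J.-F. Chamberland and H. D. Pfister, "First-passage time and large-deviation analysis for erasure channels with memory," arXiv:1208.3235.

[9] V. Kostina, Y. Polyanskiy and S. Verdú, "Variable-length compression allowing errors," *IEEE Trans. Inf. Theory*, 2015.

[10] S. Borade, B. Nakiboğlu and L. Zheng, "Unequal error protection: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, 2009.

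[11] D. J. Daley and D. Vere-Jones, *An Introduction to the Theory of Point Processes*, vol. I, 2nd ed. Springer, 2003.

[12] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, 1936.

[13] M. S. Taqqu, "Weak convergence to fractional Brownian motion and to the Rosenblatt process," *Z. Wahrsch. Verw. Gebiete*, 1975.

[14] I. Norros, E. Valkeila and J. Virtamo, "An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions," *Bernoulli*, 1999.

[15] U. Çetin, A. Novikov and A. N. Shiryaev, "Bayesian sequential estimation of a drift of fractional Brownian motion," *Sequential Anal.*, 2013.

[16] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[17] B. B. Mandelbrot and J. W. Van Ness, "Fractional Brownian motions, fractional noises and applications," *SIAM Rev.*, 1968.

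## Appendix A: Proof of Theorem 1

**Converse.** Given the message, $Y^t$ and $Z^t$ determine each other. So the stopping time $T$ of a code is a randomized stopping time of $Z$.

The output strings $y$ at which the decoder stops form a prefix-free set. For each such $y$, correct decoding specifies one message and one noise string. By Kraft's inequality,

$$\mathbb P\{\hat W=W,\ \imath_T<k-\gamma\}\le\sum_y\frac1M\,2^{-|y|}e^{k-\gamma}\le e^{-\gamma}.$$

Thus $\mathbb P\{T<\tau_{k-\gamma}\}\le\epsilon+e^{-\gamma}$, which gives the lower bound.

**Achievability.** Let $\tau=\tau_{k+\gamma}$, and take a rule $\sigma$ with $\mathbb P\{\sigma<\tau\}\le\epsilon-3e^{-\gamma}$.

We first let the message supply the randomization. By Carathéodory's theorem, the pair $(\mathbb E[\sigma\wedge\tau],\mathbb P\{\sigma<\tau\})$ is attained by a mixture of three nonrandomized rules. Round the three weights down to multiples of $1/M$, and give the surplus to the rule with the smallest $\mathbb P\{\sigma<\tau\}$. Assign the rules to the messages in these proportions. The constraint still holds, and the mean grows by at most $3\mathbb E[\tau]/M\le K$.

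Put $N_0=\lceil2K_0k\rceil$, $\ell=\lceil K_1\gamma\rceil$ and $N=N_0+\ell$, and fix $\vartheta\in(p_+,1/2)$. Draw codewords $c(1),\dots,c(M)$ with i.i.d. uniform bits. The transmitter learns the noise from the feedback. It sends $c_t(W)$ for $t\le\sigma$, and zeros afterwards. The receiver stops at the first time $t$ at which one of the following holds:

1. Some message $j$ satisfies $2^tP_{Z^t}(Y^t\oplus c^t(j))\ge e^{k+\gamma}$. The receiver outputs such a $j$.
2. We have $t\ge\ell$ and the last $\ell$ outputs contain at most $\vartheta\ell$ ones, or else $t=N$. The output is arbitrary.

Consider three bad events, with probabilities averaged over the codebook.

- A wrong message satisfies condition 1. For a wrong message, the left side of that condition is a mean-one martingale. The maximal inequality and a union bound give probability at most $e^{-\gamma}$.
- In some window of length $\ell$ in $[1,N]$, either $c(W)\oplus Z$ has at most $\vartheta\ell$ ones or $Z$ has more than $\vartheta\ell$ ones. The first sequence is i.i.d. uniform, and the second is independent given the states. By Hoeffding's inequality, the probability is at most $2Ne^{-\ell/K}\le e^{-\gamma}$ for large $K_1$.
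- We have $\tau>N_0$. By (2), this has probability at most $e^{-\gamma}$.

Fix a codebook for which their union has probability at most $3e^{-\gamma}$. Outside the union, the receiver decodes correctly at time $\tau$ if $\sigma\ge\tau$, and stops by time $\sigma+\ell$ otherwise. So the error probability is at most $\epsilon$, and

$$\mathbb E[T]\le\mathbb E[\sigma\wedge\tau]+\ell+3Ne^{-\gamma}\le\mathbb E[\sigma\wedge\tau]+K\gamma.$$

Taking the infimum over $\sigma$ completes the proof. ∎

## Appendix B: Proof of Lemma 3

We may assume $q\ge2$ and $t\le N$. Let $\bar F=\mathbb E[F|B]$. Revealing the $U_u$ one at a time gives the martingale expansion

$$\mathbb E[F|B,U_1^t]-\bar F=\sum_{u=1}^t(Z_u-p(G_u))\,\mathbb E[\nabla_uF|B,U_1^{u-1}].$$

By Burkholder's inequality and conditioning on $\mathcal F_t$, we get $\|\mathbb E[F-\bar F|\mathcal F_t]\|_q\le K\sqrt t$. This is $o(n^{2H-1}t^{1-H})$ uniformly in $t\le N$, so it suffices to treat $\bar F$.

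The variable $\bar F$ is a multilinear polynomial in $p(G_1),\dots,p(G_N)$. Its derivative with respect to $G_u$ is $\partial_u\bar F=p'(G_u)\,\mathbb E[\nabla_uF|B]$. The Clark–Ocone formula [16, Prop. 1.3.14] and (13) give

$$\mathbb E[\bar F|\mathcal F_t]-\mathbb EF=n^{2H-1}\int_0^ts^{1/2-H}\,\mathbb E\Big[\sum_{u=1}^Nc_u(s)\,\partial_u\bar F\,\Big|\,\mathcal F_s\Big]d\omega_s, \tag{20}$$

where

$$c_u(s)=\frac{\Phi(u,s)-\Phi(u-1,s)}{n^{2H-1}s^{1/2-H}}\ge0 .$$

Bound $y^{H-1/2}$ by $N^{H-1/2}$ in (13). This shows that any $\ell$ consecutive weights $c_u(s)$ sum to at most $K(\ell/n)^{H-1/2}$, uniformly in $s$. In particular, the total weight is bounded and the largest weight tends to zero. Part (a) follows from (20) by the Burkholder–Davis–Gundy and Minkowski inequalities.

For (b), let $\chi_u=p'(G_u)\,\mathbb E[\zeta_u|B]$. These variables are the shifts of a bounded function of $G$, with mean $\beta$. The Gaussian sequence $G$ is mixing because its covariances tend to zero, so $\mathrm{Cov}(\chi_0,\chi_j)\to0$. By the two properties of the weights,

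$$\sup_s\Big\|\sum_{u\le n}c_u(s)(\chi_u-\beta)\Big\|_2\to0 .$$

The indices with $u<\eta n$ or $|u-n|<\eta n$ carry weight $O(\eta^{H-1/2})$. On the other indices, $\|\partial_u\bar F-\chi_u\mathbb 1\{u\le n\}\|_2\to0$ uniformly, by hypothesis. Hence

$$\sup_s\Big\|\sum_{u\le N}c_u(s)\,\partial_u\bar F-\beta\sum_{u\le n}c_u(s)\Big\|_2\to0 .$$

Since $n^{2H-1}s^{1/2-H}\sum_{u\le n}c_u(s)=\Phi(n,s)$, the Itô isometry applied to (20) gives (b). ∎

## Appendix C: Proof of Lemma 4

The idea is that the past affects $Z_1^t$ only through a vector that is nearly low-dimensional. By [17], for a constant $c$ and a two-sided Brownian motion $\tilde\omega$,

$$G_u=c\int_{\mathbb R}\big[(u-y)_+^{H-1/2}-(u-1-y)_+^{H-1/2}\big]\,d\tilde\omega_y .$$

For real $u\ge1$, let $g_u$ be the part of this integral over $y\le0$, and put $g=(g_1,\dots,g_t)$. The sequence $(G_u-g_u)_{u\ge1}$ is independent of $(g,Z_{-\infty}^0)$. So the law of $Z_1^t$ given $(g,Z_{-\infty}^0)$ depends only on $g$, and we call it $P_g$. Write $|\cdot|_1$ for the $\ell_1$ norm on $\mathbb R^t$. Since $\log p$ and $\log(1-p)$ are Lipschitz,

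$$|\log P_g(z)-\log P_{g'}(z)|\le K|g-g'|_1. \tag{21}$$

Differentiating the kernel shows that, for $u\ge2$, the $j$-th mean-square derivative of $g_u$ has $L^2$ norm at most $K_ju^{H-1-j}\le K_ju^{-j}$. Fix $\delta>0$ and an integer $j\ge3/\delta$. Cover $[2,t]$ by $O(t^\delta\log t)$ intervals of the form $[x,x(1+t^{-\delta}))$. On each interval, replace $g_u$ by its Taylor polynomial of degree $j-1$ at $x$, and leave $g_1$ unchanged.

The resulting vector lies in a fixed subspace of dimension $d=O(t^\delta\log t)$. Each coordinate error is a centered Gaussian variable with standard deviation $O(t^{-3})$. Hence, outside an event of probability at most $Ke^{-t}$, the vector $g$ lies in the set $\mathcal D$ of vectors with $|g|_1\le t^2$ that are within distance $1$ of the subspace.

By the volume bound for coverings, $\mathcal D$ can be split into at most $(Kt^2)^d$ cells of diameter at most $4$. For $g$ in a cell $\mathcal C$, (21) gives $P(z)\ge\mathbb P\{g\in\mathcal C\}\,P_g(z)/K$. Summing over cells,

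$$\mathbb E\Big[\frac{P_g(Z_1^t)}{P(Z_1^t)};\ g\in\mathcal D\Big]\le K(Kt^2)^d .$$

Moreover, $P(Z_1^t|Z_{-\infty}^0)/P_g(Z_1^t)$ has mean one, and the product of the two ratios is $e^{\Lambda_t}$. Markov's inequality gives, for $t\ge2$,

$$\mathbb P\{\Lambda_t>2x+Kt^\delta\log^2t\}\le2e^{-x}+Ke^{-t}.$$

With (3) and $|\Lambda_t|\le Kt$, this yields $\|\Lambda_t\|_q=O(t^{2\delta})$. As $\delta$ is arbitrary, the lemma follows. ∎

## Appendix D: Proof of Lemma 5

We smooth $\tau$ so that Lemma 3 applies, keeping $N$, $h$, $w$ and $\Xi$ from Section IV. Lemma 4 and a union bound give $\max_{t\le N}|\Lambda_t|\le\Xi w$. Hence (6) implies, for $t\le N$,

$$|\imath_t-k-C(t-\tau)|\le\Xi\big(|t-\tau|^hw^{1-h}+w\big)\le\tfrac C2|t-\tau|+\Xi w. \tag{22}$$

Let $m=w^2=o(b)$. Take a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and set

$$F=\sum_{t=1}^N\psi\Big(\frac{k-\imath_t}{m}\Big).$$

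By (22), $\imath_t<k-2m$ for $t<\tau-\Xi m$, and $\imath_t>k+2m$ for $t>\tau+\Xi m$. We call the remaining times the *window*. It follows that $|F-\tau|\le\Xi m$.

Changing $Z_u$ from $0$ to $1$ lowers $\imath_t$ by the bounded amount $\lambda_u^t$ for each $t\ge u$. For large $k$, this affects only the summands in the window. Taylor's theorem gives

$$\nabla_uF=\frac1m\sum_{t=u}^N\lambda_u^t\,\psi'\Big(\frac{k-\imath_t}m\Big)+O(\Xi/m). \tag{23}$$

In the window, (22) gives $(k-\imath_t)/m=C(\tau-t)/m+O(\Xi w^{h-1})$. Comparison with a Riemann sum for $\int\psi'(Cx)\,dx$ then yields

$$\frac1m\sum_{t=1}^N\psi'\Big(\frac{k-\imath_t}m\Big)=\frac1C+O(\Xi w^{h-1}). \tag{24}$$

In particular, $|\nabla_uF|\le\Xi$.

Fix $\eta>0$. With probability tending to one, the window lies within $\eta n/2$ of $n$. On that event, the sum in (23) vanishes for $u\ge(1+\eta)n$. For $\eta n\le u\le(1-\eta)n$, it contains the whole window, and (15) and (24) show that it differs from $\lambda_u/C$ by a quantity tending to zero in probability, uniformly in $u$. The bound $|\nabla_uF|\le\Xi$ turns both statements into convergence in $L^2$. So Lemma 3 applies with $\zeta_u=\lambda_u/C$ and $\beta=\kappa/C$.

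By (13) and the definition of $b$, as $s/n\to0$,

$$\frac\kappa C\,\Phi(n,s)=(1+o(1))\,b^H\sqrt{2-2H}\,s^{1/2-H}.$$

Let $R_t=L_t-b^H\mathcal M_t$, which is a martingale. Since $\|F-\tau\|_q=o(b)$ and $b=o(n)$, Lemma 3 gives

$$\|L_t\|_q+\|R_t\|_q\le K_qb^Ht^{1-H}\quad(t\ge b),\qquad\|R_{\lceil xb\rceil}\|_2=o(b)\quad(x>0\text{ fixed}). \tag{25}$$

Use $(x-y)^+\le x^2/y$ for $y>0$, together with Doob's inequality in $L^{2q}$. For $j\ge0$,

$$\Big\|\max_{2^jb\le t\le2^{j+1}b}(|R_t|-\eta t)^+\Big\|_q\le\frac{K_q\big(b\,2^{j(1-H)}\big)^2}{\eta\,2^jb}=\frac{K_qb}{\eta}\,2^{-j(2H-1)} .$$

These bounds are summable because $H>1/2$. So the times $t\ge2^{j_0}b$ contribute an arbitrarily small multiple of $b$ when $j_0$ is large. For fixed $j_0$, the earlier times contribute $o(b)$, by (25) and Doob's inequality. This proves the second claim.

The same dyadic bound holds for $L$ with $\eta=1$, and $\|\max_{t\le b}|L_t|\|_q\le K_qb$ by (25) and Doob's inequality. Summing over $j$ proves the first claim. ∎
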